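# How Far Exploration Can Be Pruned in Q-learning with Sensing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that pays for sensing must choose among exponentially many open-loop action sequences. Hansen, Barto, and Zilberstein (1997) prune these sequences by an estimated value of information, and state that Q-learning still converges with probability one. We show that this theorem is false as stated, and we find the safety margin that the rule needs in three versions of the algorithm. We assume a uniform sensing cost $c$, a discount factor $\gamma$, and a finite bound on sequence length.

With the ordinary Q-learning backup, no margin is enough. Take any communicating problem in which open-loop control helps, and add finite-valued reward noise that can exceed the cost plus the margin. Then learning with persistent random exploration converges to wrong values with positive probability, from every initial table. If pruned actions are left out of the backup, convergence on all problems under all fair exploration orders holds exactly when the margin is at least $\gamma c/(1-\gamma)$. If the ordinary backup is kept and the greedy sequence is exempted from pruning, the critical margin is zero.

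## 1 Introduction

Q-learning corrects a bad estimate by trying the corresponding action again. Pruning saves work by declining to try actions, and it chooses them by consulting the same estimates. The two can conflict. The conflict matters when sensing is costly, because the learner then faces a tree of open-loop action sequences that is too large to explore in full. Hansen, Barto, and Zilberstein (1997), whom we cite as HBZ, proposed a rule for pruning this tree. Their main theorem says that the rule preserves the convergence guarantee of Watkins and Dayan (1992).

Later work on this problem includes sample bounds for learning a model and then planning (Nam, Fleming, & Brunskill, 2021), a heuristic for deciding when to measure (Krale, Simão, & Jansen, 2023), and bounds on the loss from truncating the tree (Kapoor & Nair, 2025). We know of no work that re-examines the HBZ theorem. Three older ideas are related to our arguments. Rothschild (1974) showed that a learner can abandon a good action forever after underestimating it; our first failure comes instead from an overestimate. Williams and Baird (1993) made asynchronous policy iteration cycle by ordering its updates around a ring, and our second construction has that form. Our repair borrows from real-time search the principle that acting greedily removes optimistic errors (Korf, 1990; Barto, Bradtke, & Singh, 1995).

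We ask how aggressive the rule can be. We add a margin to the pruning test and determine the smallest margin that guarantees convergence on every problem. The rule of HBZ has margin zero.

| Version of the algorithm | Smallest safe margin |
|---|---|
| Ordinary backup | none exists |
| Pruned actions left out of the backup | $\gamma c/(1-\gamma)$ |
| Ordinary backup, greedy sequence exempt | $0$ |

The first line concerns the algorithm that HBZ describe, and the second the one suggested by their proof. The third gives a correct theorem in place of theirs. These results are about learning, and do not affect the use of pruning in dynamic programming (Hansen, 1997).

## 2 Q-learning with pruning

We use the model of HBZ. A finite core Markov decision process (MDP) has bounded rewards with means $r(x,a)$ and a discount factor $\gamma\in(0,1)$. Control actions reveal nothing about the state. The sensing action $o$ reveals the state, costs $c>0$, and takes no time. After observing $x$, the controller takes a sequence $w$ of between 1 and $L$ control actions and then senses. The *memory state* $xw$ records the last observation and the actions taken since. We write $Q$ and $V$ for the optimal values of the resulting MDP.

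Let $p(x,w,y)$ be the probability that $w$ leads from $x$ to $y$, and let $g(xw)$ be the expected discounted reward along the way. For a function $U$ on observable states, put

$$h(xw)=\gamma^{|w|}\sum_y p(x,w,y)V(y),\qquad F_U(xw)=g(xw)+\gamma^{|w|}\Big(\sum_y p(x,w,y)U(y)-c\Big).$$

The Bellman equation is $V(x)=\max_w F_V(xw)$, and a maximizing sequence is *optimal*. In particular,

$$g(xw)+h(xw)\le V(x)+\gamma^{|w|}c \quad\text{for every } w. \tag{1}$$

For nonempty $u$ and $v$ we have $F_V(xuv)=g(xu)+\gamma^{|u|}\sum_y p(x,u,y)F_V(yv)\le g(xu)+h(xu)$. This gives the inequality on which HBZ base their rule:

$$g(xu)+h(xu)\ge V(x)\quad\text{for every nonempty prefix } u \text{ of an optimal sequence.} \tag{2}$$

Let $V_{\rm free}$ be the optimal value when sensing is free, and let $V_1$ be the optimal value when the controller must pay to sense after every action. Sensing after every action costs $\Lambda=\gamma c/(1-\gamma)$ in total, and every policy pays at least $\gamma^Lc$. Hence

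$$V_{\rm free}-\Lambda=V_1\le V<V_{\rm free}. \tag{3}$$

Learning proceeds in *trials*. In each trial the learner starts from an observed state, chooses a sequence, executes it, and senses some state $y$. It then updates the entries of its table $\hat Q$ along the path, with targets computed from the table as it stood at the start of the trial. The target of a control entry $(m,a)$ is the reward received plus $\gamma\hat V(ma)$. The target of the final sensing entry is $\hat V(y)-c$. The *ordinary backup* of Q-learning uses

$$\hat V(m)=\max_b\hat Q(m,b).$$

Here $b$ ranges over the control actions and $o$, except that only control actions are available at a root and only $o$ at depth $L$.

Each trial through $m$ also updates $\hat g(m)$ toward the discounted reward collected on the way to $m$. Following HBZ, $\hat h(xw)=\gamma^{|w|}(\hat Q(xw,o)+c)$. The $n$th update of any estimate has learning rate $\alpha_n\in(0,1]$, where $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

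**Pruning rule with margin $\mu$:** *A memory state $xu$, with $u$ nonempty, is pruned while*
$$\hat g(xu)+\hat h(xu)+\gamma^{|u|}\mu\le\hat V(x).$$
*The controller must sense on reaching a pruned memory state.*

Thus a sequence is *permitted* at $x$ if none of its proper prefixes is pruned. Single actions are always permitted. The test is repeated as the estimates change, so pruning can be reversed.

Watkins and Dayan require that every action be tried infinitely often. We require this of every sequence that the rule keeps permitting. Exploration is *fair* if every sequence that is permitted at $x$ infinitely often is run from $x$ infinitely often.

Exploration is *persistent* if each trial starts where the last one ended, and each permitted sequence is chosen with conditional probability at least some fixed $p_0>0$. An example is $\epsilon$-greedy choice among the allowed actions, with fixed $\epsilon>0$. Suppose the core MDP is *communicating*, meaning that every state can be reached from every other. Then persistent exploration is fair with probability one. Indeed, every state starts infinitely many trials, and the permitted set at $x$ changes only in trials from $x$, so the conditional Borel–Cantelli lemma applies.

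The *greedy sequence* at $x$ follows actions that attain $\hat V$ until it senses, with ties broken in a fixed order.

**Definition:** *Learning succeeds if $\hat V(x)\to V(x)$ for every observable state $x$, and every sequence that is greedy infinitely often is optimal and has entries that converge to their optimal values.*

This expresses convergence to an optimal state-action value function in the sense of HBZ. All of our counterexamples violate its first requirement.

## 3 Limits of pruning

The basic difficulty appears with one state and $\mu=0$. Let action $a$ pay $-1$ and action $b$ pay $0$. Suppose $\hat Q(xa,a)$ has been overestimated, so that $v=-1+\gamma\hat Q(xa,a)$ is positive. Set the other entries at depth one to $v-c$, and set $\hat Q(x,a)=v$ and $\hat Q(x,b)=\gamma(v-c)$. Then $\hat V(x)=v$. Both $xa$ and $xb$ are pruned, because $\gamma v<v$, and no permitted trial changes the table. The overestimate has raised the pruning threshold enough to prevent its own correction, and the worse action is preferred forever. Allowing one more action before the forced sensing would only move the difficulty one level down.

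One might hope to avoid such tables by initializing pessimistically, learning slowly, or using a margin. None of these is sufficient. All three theorems below are proved in the appendix.

**Theorem 1:** *Let $\mu\ge0$, and take any communicating core MDP with $V\ne V_1$. Suppose each control reward equals its mean $r(y,a)$ plus an independent copy of a finite-valued, mean-zero noise variable whose largest value is $R>c+\mu$. Use the ordinary backup, any persistent exploration, any learning rates as above, and any initial estimates. With positive probability there is a state $x$ at which, from some trial on, only single actions are permitted, and*
$$\lim\hat V(x)>V(x)+\frac{\gamma(c+\mu)}{1-\gamma}.$$

The condition $V\ne V_1$ says only that open-loop control is of some use. At margin zero, noise larger than the cost of one observation is enough.

The proof given by HBZ argues about an MDP from which the pruned memory states have been deleted. This suggests a *restricted backup*, which sets $\hat V(m)=\hat Q(m,o)$ while $m$ is pruned and uses the ordinary maximum otherwise. An overestimate can then no longer protect itself. But that proof also treats the pruned set as fixed, and this set need not settle.

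**Theorem 2:** *Use the restricted backup.*

*(a) If $\mu\ge\Lambda$, then on every MDP and under fair exploration, learning succeeds with probability one.*

*(b) If $0\le\mu<\Lambda$ and $\varepsilon>0$, there are a deterministic core MDP, a length bound, and initial estimates with the following property. For every choice of learning rates as above, some fair exploration along a single trajectory gives*
$$\limsup\hat V(x)-\liminf\hat V(x)\ge\Lambda-\varepsilon\quad\text{for every observable state } x.$$

By (3), open-loop control is never worth as much as $\Lambda$. So the learner in part (b) gains and loses almost the largest possible benefit infinitely often. The order of exploration in this construction is adversarial, which the conditions of Watkins and Dayan allow.

The safe margin is expensive. By (3),

$$h(xu)+\gamma^{|u|}\Lambda\ge\gamma^{|u|}\sum_y p(x,u,y)V_{\rm free}(y).$$

The attraction of the rule was that it bounds the value of a memory state by granting *one* free observation. With a safe margin and exact values, it prunes nothing beyond what is pruned by making *all* future observations free.

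This loss can be avoided. In the one-state example the rule forbids the very sequence on which $\hat V(x)$ rests, and it is enough to lift that prohibition.

**Theorem 3:** *Use the ordinary backup, and count the greedy sequence as permitted even when it passes through pruned memory states.*

*(a) If $\mu\ge0$, then on every MDP and under fair exploration, learning succeeds with probability one. Moreover, with probability one, control actions are taken infinitely often at a memory state $xu$ only if $g(xu)+h(xu)+\gamma^{|u|}\mu\ge V(x)$.*

*(b) If $\mu<0$, there are a one-state MDP, a length bound, and initial estimates from which learning fails under every exploration.*

The exemption adds at most one permitted sequence per observable state at any time. With $\mu=0$ it gives the long-run saving that HBZ intended. An implementation that applies their rule only to exploratory moves is close to this version, and may never display the failure.

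## 4 Example

Theorem 1 does not say how likely failure is. A small example shows that it need not be rare. Take one state, one control action, $L=2$, $\gamma=1/2$, $\mu=0$, and any $c>0$. Rewards are $\pm1$ with equal probability. The tables $\hat Q$ and $\hat g$ start at zero, $\alpha_n=1/n$, and the learner chooses uniformly among permitted sequences. Sensing reveals nothing here, so it is optimal to sense as seldom as possible, and $V(x)=-c/3$.

With probability $1/16$, the first trial runs $aa$ with rewards $-1,+1$, and the second trial runs $a$. Both sequences are permitted in both trials. At this point $\hat Q(xa,a)=1$.

Let $G_t$ be the mean of the first rewards of trials $1,\dots,t$, which is $\hat g(xa)$ after trial $t$. Let $v_t$ be $\hat V(x)$ after trial $t$, and put $d_t=(t-1)/t$. Suppose that $G_t\le d_t/2$ for all $t$. We have $v_1=-1$, and induction gives, for $t\ge2$,

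$$v_t=G_t+\frac{d_t}{2}\le d_t,\qquad \hat Q(xa,o)+c=\frac{v_1+\dots+v_{t-1}}{t-1}\le d_t.$$

Indeed, these relations imply $\hat V(xa)=1$ and $\hat g(xa)+\hat h(xa)\le v_t$. So $xa$ is pruned, the next trial again runs $a$, and the relations continue to hold.

Let $r_i$ be the first reward of trial $i$. The supposition fails only if $\sum_{i=2}^t(r_i-\frac12)\ge\frac32$ for some $t$. The exponential of this sum is a supermartingale, because $\cosh 1<e^{1/2}$. By the maximal inequality, the supposition fails with probability at most $e^{-3/2}<1/4$.

Therefore, with probability at least $3/64$, the controller senses after every action from the second trial on. Its estimate $\hat V(x)$ converges to $+1/2$, while its behavior is worth $-c$, three times the optimal cost.

## 5 Conclusion

The inequality behind value-of-information pruning is sound, but Q-learning cannot safely apply it to its own estimates without a further precaution. We have found the exact margin needed in three versions of the algorithm. Of these, only the version that protects the greedy sequence keeps the full strength of the rule, and there the margin cannot be reduced further.

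Our counterexample for the restricted backup chooses its exploration order adversarially. We have not determined whether that backup can also fail under persistent random exploration. We have also said nothing about how many memory states are visited before the estimates settle.

## Appendix

All estimates stay bounded. Let $r_{\max}$ bound the absolute rewards, and let $B\ge(r_{\max}+\gamma c)/(1-\gamma)$ bound the initial table. By induction, control entries stay in $[-B,B]$ and sensing entries in $[-B-c,B]$. Each $\hat g(m)$ is an average of bounded numbers.

Call an estimate *live* if it is updated infinitely often. Every other estimate is eventually constant. The first lemma is standard (see Tsitsiklis, 1994). We include its proof because the set of live estimates is random.

**Lemma 1:** *With probability one, the limit points of each live estimate lie between the lower and upper limits of its expected targets, taken over the trials that update it.*

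**Proof:** Write the update as $z_{t+1}=(1-\beta_t)z_t+\beta_t(u_t+\zeta_t)$. Here $u_t$ is the expected target given the past and the chosen sequence, $\zeta_t$ is a bounded martingale difference, and $\beta_t=0$ if there is no update. Since $\sum\beta_t^2\le\sum\alpha_n^2$, the series $\sum\beta_t\zeta_t$ converges with probability one, and its tails $\rho_t=\sum_{s\ge t}\beta_s\zeta_s$ tend to zero. The sequence $z'_t=z_t+\rho_t$ satisfies $z'_{t+1}=(1-\beta_t)z'_t+\beta_t(u_t+\rho_t)$. When $\sum\beta_t=\infty$, this is an average in which the weight of every initial segment tends to zero. $\square$

**Lemma 2:** *With the ordinary backup and any exploration, the table converges with probability one. Let $U(x)=\lim\hat V(x)$. If $w$ is run from $x$ infinitely often, then*
$$\hat g(xw)+\hat h(xw)\to F_U(xw)+\gamma^{|w|}c\qquad\text{and}\qquad U(x)\ge F_U(xw).$$
*Equality holds if each action of $w$, and the final sensing action, is maximal in the limiting table.*

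**Proof:** Let $\omega$ be the largest oscillation, $\limsup-\liminf$, of a control entry. Root values oscillate by at most $\omega$. By Lemma 1 so do the sensing entries, and hence so does every $\hat V(m)$. By Lemma 1 again, control entries oscillate by at most $\gamma\omega$. Thus $\omega=0$, and each live estimate converges to the limit of its expected target. The remaining claims follow by substituting these limits backward along $w$. $\square$

The next lemma is the part of the HBZ argument that survives. Under the ordinary backup, pruning cannot cause a lasting underestimate.

**Lemma 3:** *With the ordinary backup, $\mu\ge0$, and fair exploration, $U\ge V$ with probability one. This holds with or without the exemption of Theorem 3.*

**Proof:** Suppose $e=\max_y(V(y)-U(y))$ is positive and is attained at $x$. Let $w$ be optimal at $x$. If a prefix $u$ of $w$ is eventually always permitted, it is run infinitely often. By Lemma 2 and (2),

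$$\lim\,[\hat g(xu)+\hat h(xu)]\ge V(x)-\gamma e>U(x).$$

So $xu$ is eventually unpruned, and the next prefix is eventually always permitted. Starting from the first action, induction shows that $w$ is run infinitely often. Then $U(x)\ge F_U(xw)\ge V(x)-\gamma e$, a contradiction. $\square$

**Proof of Theorem 1:** Call a finite history *possible* if it has positive probability. There are countably many such histories. Let $D$ be the supremum of

$$r(x,a)+\gamma\hat Q(xa,b)-V(x) \tag{4}$$

over all possible histories, observable states $x$, and control actions $a,b$. It is finite because the table is bounded.

*Step 1: $D\ge\gamma R/(1-\gamma)$.* Run the learner on the modified problem in which the noise always equals $R$. Every finite history of this run is possible in the real problem. In the modified problem, both $V$ and $V_1$ are larger by $R/(1-\gamma)$. By Lemmas 2 and 3, the table converges to some $Q_\infty$, with root values $U\ge V+R/(1-\gamma)$.

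Root entries and depth-one sensing entries are live. Therefore

$$U(x)=\max_a\Big[r(x,a)+R+\gamma\max\Big\{\sum_y p(x,a,y)U(y)-c,\ \max_{b\ne o}Q_\infty(xa,b)\Big\}\Big].$$

If a sensing term attained this maximum at every $x$, then $U$ would solve the Bellman equation for sensing after every action. That would give $U=V_1+R/(1-\gamma)$, which is impossible because $V\ge V_1$ and $V\ne V_1$. So $U(x)=r(x,a)+R+\gamma Q_\infty(xa,b)$ for some $x$ and control actions $a,b$. For these, (4) tends to $U(x)-R-V(x)\ge\gamma R/(1-\gamma)$.

*Step 2: a nearly largest overestimate protects itself.* Since $R>c+\mu$, Step 1 gives $D>\gamma(D+c+\mu)$. Choose a possible history, a state $x$, and actions $a,b$ for which (4) exceeds $\gamma(D+c+\mu)$.

Continue from this history, in the real problem, with an auxiliary learner. At $x$ it uses the real learner's choice distribution conditioned on choosing a single action. At other states it uses that distribution unchanged. Every finite history it produces is possible for the real learner. With probability one it runs every single action from every state infinitely often, and by Lemma 2 its table converges. Let $U$ now denote its limiting root values, and put $d=\max_y(U(y)-V(y))$.

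Each $U(y)$ is a maximum of terms of two kinds. A sensing term is $F_U(ya')\le V(y)+\gamma d$. A control term is a limit of $r(y,a')+\gamma\hat Q(ya',b')$, which is at most $V(y)+D$ by the definition of $D$. Hence $d\le\max(\gamma d,D)$, and so $d\le D$.

The chosen entry $\hat Q(xa,b)$ is never updated again, so

$$U(x)>V(x)+\gamma(D+c+\mu). \tag{5}$$

On the other hand, by (1), every control action $a'$ satisfies

$$\lim\,[\hat g(xa')+\hat h(xa')+\gamma\mu]\le V(x)+\gamma c+\gamma D+\gamma\mu.$$

Thus, with probability one, all the memory states $xa'$ are eventually always pruned.

*Step 3: return to the real learner.* By countability, the auxiliary learner has a finite history after which, with positive probability, all the $xa'$ stay pruned forever and (5) holds. This history is possible for the real learner. While all the $xa'$ are pruned, the two learners have identical choice distributions. So the event has the same positive conditional probability for the real learner. Finally, $D>\gamma(c+\mu)/(1-\gamma)$ implies $\gamma(D+c+\mu)>\gamma(c+\mu)/(1-\gamma)$, and (5) gives the stated bound. $\square$

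**Proof of Theorem 2(a):** We first rule out overestimates. Let $(m,a)$ be a live control entry. The sequence leading to $ma$ is permitted infinitely often, so $(ma,o)$ is live. If $ma$ is unpruned in infinitely many of the trials that update $(m,a)$, then each extension of that sequence by one action is permitted infinitely often, and every entry at $ma$ is live. Thus late targets of $(m,a)$ involve only live entries.

Let $d\ge0$ be the least number with $\limsup\hat Q\le Q+d$ for all live control entries. These include all root entries. By Lemma 1, the same bound holds for live sensing entries, and then the bound $Q+\gamma d$ holds for live control entries. So $d=0$. Hence $\limsup\hat Q\le Q$ for every live entry, and $\limsup\hat V(x)\le V(x)$.

Next put $\ell(x)=\liminf\hat V(x)$. We have $\hat V(xa)\ge\hat Q(xa,o)$ whether or not $xa$ is pruned. Lemma 1 therefore gives $\ell(x)\ge\max_aF_\ell(xa)$. Iterating this monotone contraction gives $\ell\ge V_1$. By (3), $\ell>V-\Lambda\ge V-\mu$.

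Let $w$ be any optimal sequence at $x$. If a prefix $u$ is eventually always permitted, then Lemma 1 and (2) give

$$\liminf\,[\hat g(xu)+\hat h(xu)+\gamma^{|u|}\mu]>g(xu)+h(xu)\ge V(x)\ge\limsup\hat V(x).$$

By induction, every prefix of $w$ is eventually unpruned, and $w$ is run infinitely often. Put $e=\max_y(V(y)-\ell(y))\ge0$. Applying Lemma 1 backward along $w$ gives $\ell(x)\ge F_\ell(xw)\ge V(x)-\gamma e$ for every $x$, so $e=0$. The same backward argument, together with the upper bound, now shows that all entries along optimal sequences converge to their optimal values.

Finally, suppose a nonoptimal sequence is greedy infinitely often. Under the restricted backup a greedy sequence is permitted, so its entries are live. Let $(m,b)$ be its first pair with $Q(m,b)<V(m)$, where $b$ may be $o$. Then $m$ lies on an optimal sequence, so $\liminf\hat V(m)\ge V(m)>\limsup\hat Q(m,b)$. Thus $b$ attains $\hat V(m)$ only finitely often, a contradiction. $\square$

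**Proof of Theorem 2(b):** Choose $E$ with $\max(\mu,\Lambda-\varepsilon/2)<E<\Lambda$. Then $\gamma(E+c)>E$. Choose an integer $J$ so large that $\delta=E/(J+2)$ satisfies

$$\delta\le\varepsilon/4,\qquad \gamma(E-\mu-\delta)\ge3\delta,\qquad \gamma(E+c-\delta)\ge E. \tag{6}$$

Put $\tau=(1-\gamma)\delta$, so that $\tau<\delta$ and $\gamma(\delta+\tau)<\delta$. Choose $L\ge2$ with $\gamma^L(2\delta+c)<\delta$.

The states form a ring of size $L+2$, and every action moves from $x$ to $x+1$. Action $a_j$ pays $-j\delta$, for $0\le j\le J$. One further action $b$ pays $-E$. The learner travels to any desired starting state by running trials that consist of $b$ alone, so all trials form a single trajectory.

Write $q_j(x)=\hat Q(x,a_j)$. Call $x$ *high* if $q_j(x)\ge-(j+1)\delta-\tau$ for all $j$, and *low* if $q_j(x)\le-E+\tau$ for all $j$.

Initially, one state has $q_j=-E$ for all $j$, and the others have $q_j=-(j+1)\delta$. Set $\hat Q(x,b)=-2E$ and all other entries to $-1$. Set $\hat g=g$, which never changes because the problem is deterministic. Every update preserves three facts: all entries are negative, $q_j(x)<-j\delta$, and $\hat Q(x,b)<-E$. In particular, $\hat V\ge-\delta-\tau$ at a high state and $\hat V\le-E+\tau$ at a low state.

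*Lowering a high state $x$ whose successor is low.* For $j=0,1,\dots,J$ in turn, run $a_j$ from $x$ until $q_j(x)\le-E$.

Suppose step $j$ never ends. Throughout it, $\hat V(x)\ge-(j+2)\delta-\tau$. This follows from the entry $q_{j+1}$ if $j<J$, and from $q_J>-E$ if $j=J$. By Lemma 1 and (6),

$$\limsup\,[\hat g(xa_j)+\hat h(xa_j)+\gamma\mu]\le-j\delta-\gamma(E-\tau-\mu)<-(j+2)\delta-\tau.$$

So $xa_j$ is eventually always pruned. The restricted backup then gives $\limsup q_j(x)\le-\gamma(E-\tau+c)<-E$, a contradiction. Every step therefore ends, and $x$ becomes low.

*Raising a low state $x$ whose next $L$ states are high.* For $j=J,J-1,\dots,0$ in turn, cycle through the sequences $a_ja_0^{k-1}$, $1\le k\le L$, running each from $x$ when it is permitted. Stop when $q_j(x)\ge-(j+1)\delta$.

Suppose step $j$ never ends. Throughout it, $\hat V(x)<-(j+1)\delta$. For $q_j$ this is the supposition. For $i>j$ we have $q_i<-i\delta$, and for $i<j$ we have $q_i\le-E+\tau<-(J+1)\delta$. The entry for $b$ is below $-E$.

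If $u=a_ja_0^{k-1}$ is eventually always permitted, it is run infinitely often, and it ends in a high state. Hence

$$\liminf\,[\hat g(xu)+\hat h(xu)+\gamma^k\mu]\ge-j\delta-\gamma(\delta+\tau)>-(j+1)\delta.$$

By induction on $k$, the whole path is eventually unpruned. Applying Lemma 1 backward along it gives

$$\liminf q_j(x)\ge-j\delta-\gamma^L(\delta+\tau+c)>-(j+1)\delta,$$

a contradiction. Every step therefore ends, and $x$ becomes high.

*The cycle.* Suppose $x+1$ is low and all other states are high. Lower $x$, and then raise $x+1$. The latter is possible because the ring has $L+2$ states. The low state has now moved back one place. Call $L+2$ such moves a *lap*. In each lap every $\hat V(x)$ is at some time at most $-E+\tau$ and at some time at least $-\delta$. The difference is at least $E-2\delta\ge\Lambda-\varepsilon$.

*Fairness.* It remains to insert the other permitted sequences. Let $N$ be the number of pairs $(x,w)$. Every $q_j(x)$ is updated in every lap, and $\alpha_n\to0$. So after finitely many laps, any $2N$ further updates change any $q_j(x)$ by at most $\tau$.

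From then on, make a check whenever the next non-travel trial is to be chosen. If some permitted pair $(x,w)$ has not been inserted in the current lap, select among such pairs one with the fewest insertions so far, travel to $x$, and run it. Otherwise continue with the schedule above. Travel to $x$ starts no trial from $x$, so the chosen sequence remains permitted.

There are at most $N$ insertions in a lap, so the arguments that each step ends still apply. Between two consecutive steps devoted to an entry $q_j(x)$, that entry is changed by at most $2N$ insertions, and hence by at most $\tau$. The definitions of high and low allow for exactly this change.

Between consecutive checks each state starts at most one trial. So a pair that is permitted infinitely often is permitted at infinitely many checks. Suppose it is inserted only finitely often. At late checks it has fewer insertions than every pair that is inserted infinitely often. At infinitely many checks, the rule must then select a pair that is inserted only finitely often, which is impossible. The exploration is therefore fair. $\square$

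**Proof of Theorem 3:** For (a), Lemmas 2 and 3 show that the table converges, with root values $U\ge V$. Let $w$ be greedy at $x$ infinitely often. It is permitted infinitely often, so it is run infinitely often, and its actions are maximal in the limiting table. By Lemma 2, $U(x)=F_U(xw)$.

Choosing one such sequence for each $x$ exhibits $U$ as the value of a policy. Hence $U\le V$, and so $U=V$. Every such $w$ therefore satisfies $F_V(xw)=V(x)$ and is optimal. Its entries converge to the values of completing $w$ and acting optimally thereafter, which are their optimal values.

Now suppose control actions are taken at $xu$ infinitely often. Then some proper extension $w$ of $u$ is run infinitely often. If $w$ is greedy infinitely often, it is optimal, and (2) gives the claimed inequality. Otherwise, infinitely often $u$ is permitted and $xu$ is unpruned. Then $u$ is run infinitely often, and taking limits in the pruning test by Lemma 2 gives the inequality.

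For (b), take one state, one action, and zero rewards. Sensing after every $k$ actions is worth $v_k=-\gamma^kc/(1-\gamma^k)$, which increases to zero. Since $\mu<0$, we can choose $k\ge2$ with $\gamma(v_k+\mu)<v_k$. Let $L=k+1$. Initialize $\hat g=0$, give the table the exact values of the problem with length bound $k$, and set the two remaining entries below $v_k-c$. Then $xa$ is pruned, and the only permitted sequences are $a$ and the greedy sequence $a^k$. Neither changes the table. So $\hat V(x)=v_k<v_{k+1}=V(x)$ forever. $\square$

The proofs show why the two backups fail in opposite directions. The ordinary backup keeps values that are no longer tested, so an overestimate can last. The restricted backup discards values that may be correct, so an underestimate can pass from state to state, renewed each time by the cost of a needless observation. The exemption keeps every value and goes on testing the sequence that sets the pruning threshold.
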